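# Influential Bandits with Arbitrary Interactions: The Cost of Reinforcement and Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an influential bandit, each pull permanently shifts the losses of all $K$ arms according to an unknown interaction matrix, and the learner competes with the best sequence of $T$ pulls. Sato and Ito obtained near-linear regret for symmetric positive semi-definite matrices. They left open how to handle reinforcement effects and which instances allow sublinear regret. We remove both structural assumptions and determine the minimax regret up to universal constants, for every $K$ and $T$:
$$\Theta\big(\min\{T^2,\;K^2T+K^{4/5}T^{7/5}\}\big).$$
The lower bound already holds for symmetric matrices and bounded noise. Symmetry matters instead on typical instances. With Gaussian noise and fixed $K\ge3$, the optimal regret is $\Theta(T\log^{1/3}T)$ on a uniformly random symmetric matrix and $\Theta(T^{5/4})$ on a uniformly random general matrix. Finally, for almost every symmetric matrix, the optimal instance-wise regret is bounded if the optimal mixture uses every arm, and is $\Theta(T\log^{1/3}T)$ otherwise.

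## 1 Introduction

Bandit theory studies how to learn the quality of actions while paying for each trial. In its classical form, a trial has no effect on later rounds, and the price of learning is well understood [2, 12].

Many applications lack this property. A recommendation can tire a user of one genre or awaken interest in another. Sato and Ito [17] captured such effects by the *influential bandit* problem, in which pulling arm $i$ adds $A_{ij}$ to the loss of each arm $j$. Total losses can be quadratic in the horizon, so any subquadratic regret is nontrivial. For symmetric positive semi-definite $A$, they proved an $O(KT\log T)$ upper bound and an $\Omega(T)$ lower bound.

Their analysis needs both assumptions. Symmetry makes the order of the pulls irrelevant, and positive semi-definiteness makes the loss convex in the pull counts. Yet the matrices they fitted to MovieLens data have many negative eigenvalues, which they interpret as reinforcement. Asymmetry is just as natural: a film prepares a viewer for its sequel more than the reverse. Their simulations also show instances with almost constant regret, and they ask which instances these are.

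We determine the statistical cost of the model for arbitrary matrices, separate the roles of the two assumptions, and answer the last question outside a set of measure zero.

### 1.1 Our contribution

The table summarizes the rates. The two new worst-case entries are shown for $T\ge K^3$, and the last column assumes Gaussian noise.

| Interaction matrix | Worst case | Uniformly random matrix |
|---|---|---|
| Positive semi-definite [17] | $\Omega(T)$ and $O(KT\log T)$ | |
| Symmetric | $\Theta(K^{4/5}T^{7/5})$ | $\Theta_K(T\log^{1/3}T)$ |
| Arbitrary | $\Theta(K^{4/5}T^{7/5})$ | $\Theta_K(T^{5/4})$ for $K\ge3$ |

Our main result is the minimax rate (Theorem 2.2). The lower bound hides one superior pair of arms among $\Theta(K^2)$ local optima. It exploits the fact that pull counts move slowly, so that the learner's measurements lie close to a low-dimensional subspace. The upper bound combines a probe that measures many entries at once with a rule for selecting entries to measure again. Neither argument loses a logarithm.

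We then study typical instances (Theorem 3.1). Under symmetry, exploring an arm of the optimal mixture is free, since the arm would have been pulled anyway. This leads to a dichotomy between bounded and slightly superlinear regret (Proposition 3.3 and Theorem 3.4). Without symmetry, pulling a useful arm too early is costly. This forces regret of order $T^{5/4}$ even arbitrarily close to a positive definite matrix (Proposition 3.5).

## 2 Influential Bandits with Arbitrary Interactions

There are $K\ge2$ arms and a known horizon $T\ge1$. The matrix $A\in[-1,1]^{K\times K}$ and the initial losses $l^{(1)}\in[-1,1]^K$ are unknown. In round $t$ the learner pulls an arm $i_t$ and sees $l^{(t)}_{i_t}+\xi_t$. Afterwards,
$$l^{(t+1)}_j=l^{(t)}_j+A_{i_tj}\qquad(j\in[K]).$$
Call $X$ *$\varepsilon$-sub-Gaussian* if $\mathbb Ee^{sX}\le e^{s^2\varepsilon^2/2}$ for all real $s$. We assume that $\xi_t$ is $1$-sub-Gaussian given the past and $i_t$. This covers standard Gaussian noise and mean-zero noise bounded by $1$.

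The total loss of a sequence $\sigma=(i_1,\dots,i_T)$ is
$$\mathcal L(\sigma)=\sum_t l^{(1)}_{i_t}+T^2\langle A,W(\sigma)\rangle,\qquad W(\sigma)_{ij}=\frac{\#\{s<t:\ i_s=i,\ i_t=j\}}{T^2}.$$
The entries of $W(\sigma)$ are nonnegative and sum to at most $1/2$. Let $\mathcal C$ be the convex hull of these matrices, and let $V(A)=\min_{W\in\mathcal C}\langle A,W\rangle$.

We write $\mathrm{Reg}$ for the total loss of the played sequence minus $\min_\sigma\mathcal L(\sigma)$. Thus $0\le\mathrm{Reg}\le2T^2$. The regret is $R_T=\mathbb E\,\mathrm{Reg}$. All constants in this section are universal.

To *commit to $\sigma$* after $n$ rounds means to play the first $T-n$ actions of $\sigma$. If exploration overruns the horizon, only its first $T$ rounds count, and in the analysis we let it finish with zero noise.

**Proposition 2.1.** A learner that commits to $\sigma$ after $n$ rounds has
$$\mathrm{Reg}\le T^2\big(\langle A,W(\sigma)\rangle-V(A)\big)+2(n+1)T.$$

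*Proof.* This is trivial for $n\ge T$. Otherwise, the played sequence and $\sigma$ share a subsequence of length $T-n$. Each has at most $nT$ pairs of rounds not contained in that subsequence. The initial losses contribute at most $2T$. ∎

**Theorem 2.2.** For all $K\ge2$ and $T\ge1$,
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}R_T=\Theta\big(\min\{T^2,\;K^2T+K^{4/5}T^{7/5}\}\big).$$
The lower bound holds even for symmetric $A$ and i.i.d. noise bounded by $1$.

### 2.1 Lower Bound

We first show that a large coordinate is hard to find in a bounded random background. Let $\varphi(u)\propto(1-u^2)^4$ be a probability density on $(-1,1)$. Let the coordinates of $E\in\mathbb R^N$ and the noises $\xi_1,\dots,\xi_n$ be independent with density $\varphi$. An observer sees
$$y_t=\langle m_t,\theta\rangle+\xi_t\qquad(t=1,\dots,n),$$
where $m_t$ is a function of $y_1,\dots,y_{t-1}$. Under $P_0$ we set $\theta=E$. Under $P_a$, for $a\in[N]$, we set $\theta=E-3e_a$.

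**Lemma 2.3.** There are constants $\eta,c\in(0,1)$ with the following property. Suppose that $m_t=m_t'+m_t''$, where both parts are functions of $y_1,\dots,y_{t-1}$, and that for every $y$,
$$\dim\operatorname{span}\{m_1',\dots,m_n'\}\le\eta N,\qquad\sum_t\|m_t''\|_2^2\le\eta N.$$
Let $F_1,\dots,F_N$ be events determined by $y$, at least half of which occur for every $y$. Then $\frac1N\sum_aP_a(F_a)\ge c$.

*Proof.* Let $\Pi=\Pi(y)$ be the orthogonal projection onto the span, and put $w_t=(\mathrm{Id}-\Pi)m_t=(\mathrm{Id}-\Pi)m_t''$. We have
$$P_a(F_a)=\int_{F_a}\!\int\prod_b\varphi(E_b)\prod_t\varphi\big(y_t-\langle m_t,E-3e_a\rangle\big)\,dE\,dy.$$
In the inner integral $y$ is fixed, so we may translate $E$ by $3\Pi e_a$. This gives
$$P_a(F_a)\ge\mathbb E_0[\mathbf 1_{F_a}\Lambda_a],\qquad\Lambda_a=\prod_b\frac{\varphi(E_b+3\Pi_{ab})}{\varphi(E_b)}\prod_t\frac{\varphi(\xi_t+3w_{ta})}{\varphi(\xi_t)}.\tag{1}$$

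Put $\psi=\varphi'/\varphi$ and $\kappa(u)=1/(1-|u|)$. Under $\varphi$, the function $\psi$ has mean zero, and $\psi^2$ and $\kappa^4$ are integrable. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\log\frac{\varphi(u+w)}{\varphi(u)}\ge\psi(u)w-8\kappa(u)^2w^2\qquad\text{if }\kappa(u)|w|\le\tfrac12.$$
Define
$$G=\Pi\,\psi(E)+(\mathrm{Id}-\Pi)\sum_t\psi(\xi_t)m_t'',\qquad H_a=\sum_b\kappa(E_b)^2\Pi_{ab}^2+\sum_t\kappa(\xi_t)^2w_{ta}^2,$$
where $\psi$ acts coordinatewise on $E$. If $H_a\le1/36$, the preceding inequality applies to every factor of $\Lambda_a$, and $\log\Lambda_a\ge-3|G_a|-2$.

The vectors $\psi(\xi_t)m_t''$ are martingale differences. Hence
$$\mathbb E_0\|G\|_2^2\le\mathbb E_0\|\psi(E)\|_2^2+\mathbb E_0\Big\|\sum_t\psi(\xi_t)m_t''\Big\|_2^2=O(N).$$
Also $\sum_a\Pi_{ab}^2=\Pi_{bb}$ and $\sum_b\Pi_{bb}^2\le\operatorname{tr}\Pi\le\eta N$. By Cauchy–Schwarz,
$$\mathbb E_0\sum_aH_a\le\sqrt{\eta N}\;\mathbb E_0\Big(\sum_b\kappa(E_b)^4\Big)^{1/2}+\mathbb E_0\sum_t\kappa(\xi_t)^2\|m_t''\|_2^2=O(\sqrt\eta\,N).$$

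Draw $a$ uniformly and independently. For small enough $\eta$ and large enough $C$, Markov's inequality bounds the $P_0$-probability of each of $\{H_a>1/36\}$ and $\{|G_a|>C\}$ by $1/8$. The event $F_a$ has probability at least $1/2$. Averaging (1) proves the claim with $c=e^{-3C-2}/4$. ∎

*Proof of the lower bound in Theorem 2.2.* We draw the instance from a distribution that does not depend on the algorithm, so we may assume the algorithm is deterministic. The noise has density $\varphi$. Let $K_0$ and then $T_0$ be sufficiently large constants.

If $T<T_0$, take $A=0$ and $l^{(1)}=-e_j$ for a uniformly random $j$. The first pull costs at least $1/2$ in expectation, which suffices. From now on, $T\ge T_0$ and $l^{(1)}=0$.

**Many arms.** Let $K\ge K_0$. Split the arms into sets $U$ and $U'$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Index the coordinates of $\theta$ by $U\times U'$, so that $N=\lfloor K^2/4\rfloor$. For a parameter $\varepsilon\le1/8$, set
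$$A_{ij}=A_{ji}=-\tfrac12+\varepsilon\theta_{ij}\qquad(i\in U,\ j\in U').$$
Set $A_{ii}=0$, and set $A_{ij}=1$ for distinct arms on the same side. All entries lie in $[-1,1]$.

Consider $P_a$ with $a=(i,j)$, and write $\alpha=-A_{ij}\ge\frac12+2\varepsilon$. Every other entry of $U\times U'$ is at least $-\alpha+\varepsilon$. Let $p$ be the vector of final pull frequencies, let $p_U,p_{U'}$ be its masses on the two sides, and let $z=1-p_i-p_j$. Then
$$\begin{aligned}\frac{\mathcal L}{T^2}+\frac\alpha4&\ge\alpha\big(\tfrac14-p_Up_{U'}\big)+\varepsilon(p_Up_{U'}-p_ip_j)+p_i(p_U-p_i)+p_j(p_{U'}-p_j)\\&\ge\varepsilon\big(\tfrac14-p_ip_j\big)+\min(p_i,p_j)\,z\\&\ge\tfrac18\min(\varepsilon,z).\end{aligned}$$
For the last step, consider whether $\min(p_i,p_j)$ is below $1/8$. On the other hand, dividing the horizon evenly between $i$ and $j$ has loss at most $-\alpha T^2/4+1/4$.

For $n\le T$, let $F_a$ be the event that at least half of the first $n$ pulls avoid $\{i,j\}$. In any run, a uniformly random pair receives at most $n/4$ of these pulls on average. So at least half of the events $F_a$ occur. Under $P_a$, on $F_a$,
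$$\mathrm{Reg}\ge\tfrac18\min(\varepsilon T^2,\,nT/2)-\tfrac14.\tag{2}$$

It remains to check the hypotheses of Lemma 2.3. Let $x^{(t)}$ be the vector of pull counts before round $t$. After subtracting a known quantity, the observation is $\langle m_t,\theta\rangle+\xi_t$ with $m_t=\varepsilon\mu(i_t,x^{(t)})$. Here $\mu(j,x)$ has coordinate $x_i$ at the pair $\{i,j\}$ for each $i$ on the side opposite to $j$, and is zero elsewhere. It is linear in $x$, and $\|\mu(j,x)\|_2\le\|x\|_1$.

*Case $T<K^3$.* Take $\varepsilon=1/8$, $n=\min(T,\lfloor\eta N\rfloor)$ and $m_t'=m_t$. The lemma and (2) give regret $\Omega(\min\{T^2,K^2T\})$. This suffices because $K^{4/5}T^{7/5}\le K^2T$.

*Case $T\ge K^3$.* Take
$$\varepsilon=\tfrac18K^{4/5}T^{-3/5},\qquad k=\lfloor\eta N/K\rfloor,\qquad\ell=\lfloor(T^2/K)^{1/5}\rfloor,\qquad n=k\ell.$$
Then $n=\Theta(K^{4/5}T^{2/5})$ and $n\le T$. Cut the first $n$ rounds into $k$ blocks of length $\ell$. Let $m_t'=\varepsilon\mu(i_t,\bar x)$, where $\bar x$ is the count vector at the start of the current block. In any run, $m_t'$ takes at most $kK\le\eta N$ values, and
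$$\sum_t\|m_t''\|_2^2\le k\ell^3\varepsilon^2\le kK\le\eta N.$$
The lemma and (2) give regret $\Omega(K^{4/5}T^{7/5})$, which dominates $K^2T$.

**Few arms.** For $K<K_0$ it suffices to prove $\Omega(T^{7/5})$. Take $N=2$, $n=\lfloor T^{2/5}\rfloor$ and $\varepsilon=\sqrt\eta\,T^{-3/5}/8$. Let $A_{ii}=-\frac12+\varepsilon\theta_i$ for $i=1,2$, with all other entries zero. Since $\sum_t\|m_t\|_2^2\le\varepsilon^2n^3\le\eta$, the lemma applies with $m_t'=0$.

Let $F_a$ be the event that at least half of the first $n$ pulls avoid arm $a$. At least one of $F_1,F_2$ occurs. Under $P_a$, with $\alpha=-A_{aa}$ and $z=1-p_a$,
$$\alpha+p^\top Ap\ge2\alpha z(1-z)+\varepsilon z^2\ge\tfrac14\min(z,\varepsilon).$$
Every sequence satisfies $0\le\mathcal L-\frac12T^2p^\top Ap\le T/2$. Comparing with the sequence that always pulls $a$, we get $\mathrm{Reg}\ge\frac18\min(\varepsilon T^2,nT/2)-T/2=\Omega(T^{7/5})$ on $F_a$. ∎

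### 2.2 An Optimal Algorithm

Measuring a loss also changes the losses. A second difference cancels this disturbance. Put
$$\Gamma(\varepsilon)=4K^2+8K^{4/3}\varepsilon^{-2/3}.$$

**Lemma 2.4.** For every $S\subseteq[K]^2$ and $\varepsilon>0$ there is a fixed sequence of pulls, $\mathrm{Probe}(S,\varepsilon)$, of length at most $(|S|/K^2)^{1/3}\,\Gamma(\varepsilon)$. It yields an estimate of each $A_a$, $a\in S$, whose error is a fixed linear combination of the noises. This error is $\varepsilon$-sub-Gaussian given the history before the probe.

*Proof.* Treat in turn each $i$ for which $J=\{j:(i,j)\in S\}$ has size $d\ge1$. Let $z=(6d/\varepsilon^2)^{1/3}$, $m=\lceil z\rceil$ and $r=\lceil z/d\rceil$. A *block* consists of $r$ passes through $J$ in a fixed order. Play two blocks, then pull $i$ exactly $m$ times, then play a third block.

For $j\in J$, let $y_1,y_2,y_3$ be the averages of its observations in the three blocks. Their noiseless values have the form
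$$\nu,\qquad\nu+\beta,\qquad\nu+2\beta+mA_{ij},$$
where $\beta=r\sum_{k\in J}A_{kj}$. Thus $(y_3-2y_2+y_1)/m$ equals $A_{ij}$ plus a combination of noises whose squared coefficients sum to $6/(rm^2)\le\varepsilon^2$.

This takes $3dr+m\le4d+8d^{1/3}\varepsilon^{-2/3}$ pulls. By concavity, the total over $i$ is at most $4|S|+8K^{2/3}|S|^{1/3}\varepsilon^{-2/3}$, which implies the stated bound. ∎

One could probe all entries once and commit to the empirically best sequence. The natural analysis loses a power of $\log K$, because that sequence may concentrate on the most underestimated entries. Algorithm 1 instead penalizes concentration and measures again wherever concentration persists. It uses the convex function
$$h(w)=\max_{u\ge0}\Big(uw-\frac{u^{16}}{K^2}\Big)\qquad(w\ge0),$$
whose maximizer is $u=h'(w)=(K^2w/16)^{1/15}$.

> **Algorithm 1: Probe, Refine, Commit**
>
> 1. Set $\varepsilon=K^{4/5}T^{-3/5}$ and run $\mathrm{Probe}([K]^2,\varepsilon)$.
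> 2. For $k=1,\dots,K$:
>    - For each entry $a$, let $c_a$ be the number of its estimates so far, let $\hat A^k_a$ be their mean, and set $s_a^k=c_a^{-1/3}$.
>    - Let $W^k$ minimize $\langle\hat A^k,W\rangle+\varepsilon\sum_ah(s_a^kW_a)$ over $\mathcal C$, and set $u_a^k=h'(s_a^kW_a^k)$.
>    - Draw $v$ uniformly from $(0,K)$. Run $\mathrm{Probe}(S_k,\varepsilon)$ on $S_k=\{a:(u_a^k)^4>v\}$.
> 3. Draw $k$ uniformly from $[K]$. Commit to a random sequence $\sigma$ whose matrix $W(\sigma)$ has mean $W^k$.

*Proof of the upper bound in Theorem 2.2.* Since $\mathrm{Reg}\le2T^2$, it suffices to show that Algorithm 1 has regret $O(K^2T+K^{4/5}T^{7/5})$.

**Estimation errors.** Let $\Sigma_{a,c}$ be the sum of the errors of the first $c$ estimates of entry $a$, with missing estimates contributing zero. Membership in a probe is decided before the probe starts, so $\Sigma_{a,c}$ is $\varepsilon\sqrt c$-sub-Gaussian. Define $Z_a=\sup_{c\ge1}|\Sigma_{a,c}|/(\varepsilon c^{2/3})$. Then
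$$|\hat A_a^k-A_a|\le\varepsilon s_a^kZ_a,\qquad\mathbb EZ_a^{16}=O\Big(\sum_{c\ge1}c^{8-32/3}\Big)=O(1).\tag{3}$$

**Quality of the solutions.** Fix $W^*\in\mathcal C$ with $\langle A,W^*\rangle=V(A)$. Put $Q_k=K^{-2}\sum_a(u_a^k)^{16}$ and $\bar Z=K^{-2}\sum_aZ_a^{16}$. With products of matrices taken entrywise,
$$\begin{aligned}\langle A,W^k\rangle&\overset{(a)}\le\langle\hat A^k+\varepsilon s^kZ,W^k\rangle\\&\overset{(b)}\le\langle\hat A^k+\varepsilon s^ku^k,W^k\rangle+\varepsilon(\bar Z-Q_k)\\&\overset{(c)}\le\langle\hat A^k+\varepsilon s^ku^k,W^*\rangle+\varepsilon(\bar Z-Q_k).\end{aligned}$$
Step (a) is (3). Step (b) holds because $u_a^k$ attains the maximum defining $h(s_a^kW_a^k)$. Step (c) is the first-order optimality condition for $W^k$. Applying (3) once more gives
$$\big(\langle A,W^k\rangle-V(A)\big)+\varepsilon Q_k\le\varepsilon\big(\bar Z+\langle Z,W^*\rangle+\langle s^ku^k,W^*\rangle\big).\tag{4}$$

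Since $(u_a^k)^4\le K^{8/15}\le K$, entry $a$ belongs to $S_k$ with conditional probability exactly $(u_a^k)^4/K$. Each inclusion increases $c_a$ by one. Therefore
$$\frac1K\sum_k\mathbb E(s_a^ku_a^k)^4=\mathbb E\sum_k(s_a^k)^4\,\mathbf 1\{a\in S_k\}\le\sum_{c\ge1}c^{-4/3}\le4.$$
By Jensen's inequality, $\frac1K\sum_k\mathbb E[s_a^ku_a^k]\le\sqrt2$ for every $a$. The matrix $W^*$ is deterministic, and both terms on the left of (4) are nonnegative. Hence
$$\frac1K\sum_k\mathbb E\langle A,W^k\rangle-V(A)=O(\varepsilon),\qquad\frac1K\sum_k\mathbb EQ_k=O(1).\tag{5}$$

**Length of the exploration.** We have $|S_k|/K^2\le\min(1,Q_k/v^4)$. By Lemma 2.4, the conditional expected length of the $k$-th refinement is at most
$$\frac{\Gamma(\varepsilon)}K\int_0^\infty\min(1,Q_k/v^4)^{1/3}\,dv=\frac{4\,\Gamma(\varepsilon)\,Q_k^{1/4}}K.$$
By (5) and Jensen's inequality, the whole exploration has expected length $O(\Gamma(\varepsilon))$. Proposition 2.1 now gives
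$$R_T=O\big(\varepsilon T^2+\Gamma(\varepsilon)T\big)=O\big(K^2T+K^{4/5}T^{7/5}\big).\qquad∎$$

## 3 Typical Instances

The hard instances above have nearly tied optima, which a typical matrix does not have. In this section we fix $K$ and $l^{(1)}$ and write $R_T(A)$ for the regret on $A$. The noise is i.i.d. standard Gaussian unless stated otherwise. Asymptotic statements concern $T\to\infty$, with $T$ given to the algorithm.

**Theorem 3.1.**

(a) If $A$ is uniform on the symmetric matrices in $[-1,1]^{K\times K}$, then the infimum of $\mathbb E_AR_T(A)$ over algorithms is $\Theta_K(T\log^{1/3}T)$.

(b) If $K\ge3$ and $A$ is uniform on $[-1,1]^{K\times K}$, then this infimum is $\Theta_K(T^{5/4})$.

### 3.1 Symmetric Interactions

For symmetric $A$, Sato and Ito [17] observed that the loss depends only on the final counts $x$. It equals $b^\top x+\frac12x^\top Ax$, where $b=l^{(1)}-\frac12\operatorname{diag}A$. As the counts sum to $T$, we can absorb the linear term:
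$$\mathcal L=\tfrac12x^\top A_Tx,\qquad A_T=A+\frac{b\mathbf 1^\top+\mathbf 1b^\top}T,\qquad\|A_T-A\|_{\max}\le\frac3T.$$

For a symmetric matrix $B$, let $f_B(p)=p^\top Bp$. Minima of $f_B$ are taken over the probability simplex. The *margin* $g(B)$ is the supremum of those $r\in[0,1]$ for which all minimizers of all $f_{B'}$, with $B'$ symmetric and $\|B'-B\|_{\max}<r$, have the same support. If $g(B)>0$, call this support $I(B)$.

The margin is $1$-Lipschitz, and $I(B')=I(B)$ whenever $\|B'-B\|_{\max}<g(B)$. Appendix A proves the following facts.

**Lemma 3.2.** Let $\|B\|_{\max}\le2$, $g=g(B)>0$ and $I=I(B)$, and let $p$ minimize $f_B$.

(a) If $d$ is supported on $I$ and $\mathbf 1^\top d=0$, then $f_B(p+d)-f_B(p)=d^\top Bd\ge g\|d\|_1^2$.

(b) We have $p_i\ge g/32$ for all $i\in I$.

(c) Every $q$ in the simplex satisfies $f_B(q)-f_B(p)\ge g\sum_{j\notin I}q_j$.

(d) Separately, if $A$ is distributed as in Theorem 3.1(a), then $\Pr(g(A)\le r)=O_K(r)$.

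To *round* $Tp$ means to round each coordinate up or down while preserving the sum $T$. If $p$ minimizes $f_{A_T}$ and the lemma applies to $A_T$, then by (a) rounding increases the loss by at most $K^2$. Together with (c), this shows that for $T\ge6/g(A)$ every run satisfies
$$\mathrm{Reg}\ge\tfrac14\,g(A)\,T\sum_{j\notin I(A)}x_j-K^2.\tag{6}$$

**Proposition 3.3.** Let $A$ be symmetric, with $g(A)>0$ and $I(A)\ne[K]$.

(a) Suppose $\|A\|_{\max}<1$ and $\zeta>0$. Any algorithm with regret $O(T^{2-\zeta})$ on each symmetric instance has $R_T(A)=\Omega(T\log^{1/3}T)$.

(b) Suppose $A$ is positive definite. Any algorithm with regret $o(T^2)$ on each positive semi-definite instance has $R_T(A)=\Omega(T)$.

*Proof.* Fix $j\notin I(A)$.

(a) Let $A'$ differ from $A$ only at $(j,j)$, with $-1\le A'_{jj}\le\min f_A-\beta$ for some $\beta>0$. For example, take $A'_{jj}=-1$. Put $n=\lfloor(\frac\zeta4\log T)^{1/3}\rfloor$.

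Stop the history at the $n$-th pull of $j$, or at $T$ if there is none. The Kullback–Leibler divergence between its laws under $A$ and $A'$ is at most $\frac12\sum_{k<n}(2k)^2\le n^3$. The binary divergence satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Hence $P_A(x_j<n)\ge\frac12$ implies
$$P_{A'}(x_j<n)\ge\tfrac14e^{-2n^3}\ge\tfrac14T^{-\zeta/2}.$$
Under $A'$, a run with $x_j<n$ loses at least $\beta T^2/2-n^2-3T$ more than always pulling $j$. Combining this with (6), we obtain
$$R_T(A)\ge\tfrac12\big(\tfrac14g(A)Tn-K^2\big)\quad\text{or}\quad R_T(A')\ge\tfrac14T^{-\zeta/2}\big(\tfrac12\beta T^2-n^2-3T\big).\tag{7}$$
The hypothesis excludes the second alternative for large $T$.

(b) Let $A'$ be $A$ with row and column $j$ replaced by zeros. It is positive semi-definite. The probability of never pulling $j$ is the same under $A$ and $A'$. Under $A'$ such a run has $\mathrm{Reg}\ge\frac12T^2\min f_A-3T$, so this probability tends to zero. Now apply (6). ∎

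We next give an algorithm that matches (a). Put
$$\lambda=\sqrt{8\log(KT)},\qquad\rho(n)=64\lambda K^2n^{-3/2}.$$
For real $n\ge8K^2$, let $\mathrm{Estimate}(I,n)$ run $\mathrm{Probe}(I\times I,\rho(n)/\lambda)$ and symmetrize the result. By Lemma 2.4 it uses at most $n$ pulls. All its errors are at most $\rho(n)$, except with probability at most $2K^2e^{-\lambda^2/2}\le T^{-4}$.

> **Algorithm 2: Certify the Support, Then Fill**
>
> For $n=8K^2,16K^2,32K^2,\dots$:
> 1. Let $\hat A=\mathrm{Estimate}([K],n)$.
> 2. If $\rho(n)\le n/T$, commit to a sequence minimizing $\langle\hat A,W(\sigma)\rangle$ and stop.
> 3. If $g(\hat A)\ge100\rho(n)$, do the following and stop.
>    - Set $I=I(\hat A)$ and $m=g(\hat A)T/100$.
>    - Replace the $I\times I$ block of $\hat A$ by $\mathrm{Estimate}(I,m)$, obtaining $\tilde A$.
>    - Let $\tilde p$ minimize $f_{\tilde A}$, and round $T\tilde p$ to $\tilde x$.
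>    - In each remaining round, pull an arm $i$ whose count is below $\tilde x_i$.

**Theorem 3.4.** For every symmetric instance with $1$-sub-Gaussian noise and margin $g=g(A)$, Algorithm 2 satisfies
$$R_T=O\Big(K^2T+\min\big\{K^{4/3}g^{-2/3}\,T\log^{1/3}(KT),\ K^{4/5}T^{7/5}\log^{1/5}(KT)\big\}\Big).$$
If $g>0$ and $I(A)=[K]$, then $\limsup_{T\to\infty}R_T=O(K^2+1/g)$. The constants are universal.

*Proof.* At most $T$ calls to Estimate begin within the horizon, so their failures contribute at most $2/T$ to the regret. Assume that none fails.

The loop stops at the latest when $\rho(n)\le g/101$ or $\rho(n)\le n/T$. Its last value of $n$ therefore satisfies
$$n=O\big(K^2+\min\{(\lambda K^2/g)^{2/3},\ (\lambda K^2T)^{2/5}\}\big).\tag{8}$$
The calls in Step 1 use at most $2n$ pulls in total. We show that $\mathrm{Reg}=O(nT)$, which gives the first claim. If the horizon ends during Step 1, then $\mathrm{Reg}\le2T^2\le4nT$. If the algorithm stops in Step 2, Proposition 2.1 gives $\mathrm{Reg}\le\rho(n)T^2+O(nT)=O(nT)$.

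Suppose it stops in Step 3, and write $\hat g=g(\hat A)$. Then $\rho(n)>n/T>3/T$ and $m\ge T\rho(n)>n$. The matrices $A$, $A_T$ and $\tilde A$ lie within $2\rho(n)\le\hat g/50$ of $\hat A$. So each has optimal support $I$, margin at least $0.98\hat g$, and entries in $[-2,2]$.

By Lemma 3.2(b), the total number of exploratory pulls is at most
$$3m=0.03\,\hat gT\le T\tilde p_i\qquad\text{for every }i\in I.$$
Thus no arm of $I$ exceeds its target. Let $n_{\rm out}\le2n$ be the number of pulls outside $I$. The final counts $x$ satisfy $\|x-\tilde x\|_1=2n_{\rm out}$, so their loss exceeds that of $\tilde x$ by at most $4n_{\rm out}T$.

Let $p$ minimize $f_{A_T}$, and put $d=\tilde p-p$. On $I\times I$, the matrices $\tilde A$ and $A_T$ differ by at most $\delta=\rho(m)+3/T$. Lemma 3.2(a) and the optimality of $\tilde p$ give
$$g(A_T)\|d\|_1^2\le d^\top A_Td\le d^\top(A_T-\tilde A)(\tilde p+p)\le2\delta\|d\|_1.$$
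Hence $d^\top A_Td\le4\delta^2/g(A_T)$. By Lemma 3.2(a) again, the loss of $\tilde x$ exceeds the optimum by at most
$$\tfrac12f_{A_T}(\tilde x-Tp)\le f_{A_T}(\tilde x-T\tilde p)+T^2f_{A_T}(d)\le2K^2+\frac{4T^2\delta^2}{g(A_T)}.$$
Finally, $T\rho(m)=T\rho(n)(n/m)^{3/2}\le\sqrt{n^3/m}$ and $1/g(A_T)\le T/(98m)$. Altogether,
$$\mathrm{Reg}=O\Big(n_{\rm out}T+K^2+\frac Tm+\frac{n^3T}{m^2}\Big)=O(nT).\tag{9}$$

Now fix $A$ with $g>0$ and $I(A)=[K]$. By (8), $n=O(\log^{1/3}T)$ as $T\to\infty$, so for large $T$ the algorithm stops in Step 3. Then $n_{\rm out}=0$. Also $\hat g\ge g-\hat g/100$, so $m\ge gT/101$. The first bound in (9) becomes $O(K^2+1/g)+o(1)$. ∎

Almost every symmetric matrix has positive margin, by Lemma 3.2(d). Theorem 3.4 and Proposition 3.3(a) therefore give the announced dichotomy among algorithms with polynomially subquadratic regret on every symmetric instance. The optimal regret is bounded when $I(A)=[K]$ and is $\Theta(T\log^{1/3}T)$ otherwise.

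*Proof of Theorem 3.1(a).* Lemma 3.2(d) implies $\mathbb E\,g(A)^{-2/3}<\infty$, so Theorem 3.4 gives the upper bound.

For the lower bound, consider the cube of symmetric matrices within $1/16$ of $-\frac12e_1e_1^\top$. On this cube, the $(1,1)$ entry remains strictly smallest after any perturbation of size $1/8$. Hence $I(A)=\{1\}$ and $g(A)\ge1/8$. Apply (7) with $A'=A-\frac34e_2e_2^\top$, $\beta=1/8$ and $\zeta=1$. It gives
$$R_T(A)+R_T(A')=\Omega(T\log^{1/3}T)$$
uniformly on the cube. Integrating over the cube finishes the proof. ∎

### 3.2 Asymmetric Interactions

Without symmetry, the right moment to leave the first arm can depend on the last arm, which is expensive to examine early. Fix any $\gamma\in(0,1)$, however small, and let
$$A^\circ=\tfrac12\mathrm{Id}+\gamma\sum_{i>j}e_ie_j^\top.$$

**Proposition 3.5.** Let $K\ge3$, and let $\mathcal U$ be a sufficiently small cube centered at $A^\circ$. Every algorithm satisfies $\int_{\mathcal U}R_T(A)\,dA=\Omega(T^{5/4})$, with constants depending only on $K$, $\gamma$ and $\mathcal U$.

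*Proof.* Let $M$ be the symmetric matrix that agrees with $A$ on and above the diagonal, and put $p(A)=M^{-1}\mathbf 1/(\mathbf 1^\top M^{-1}\mathbf 1)$. At $A^\circ$, the vector $p$ is uniform and $\partial p_1/\partial A_{KK}=2/K^2$. By continuity we may assume that, throughout $\mathcal U$,
$$M\succeq\tfrac14\mathrm{Id},\qquad p_i\ge\frac1{2K},\qquad\frac{\partial p_1}{\partial A_{KK}}\ge\frac1{K^2},\qquad A_{ij}-A_{ji}\ge\frac\gamma2\quad(i>j).$$

An *inversion* is a pair of rounds $s<t$ with $i_s>i_t$. With $b=l^{(1)}-\frac12\operatorname{diag}A$ as before,
$$\mathcal L=b^\top x+\tfrac12x^\top Mx+\sum_{\text{inversions }(s,t)}(A_{i_si_t}-A_{i_ti_s}).$$
Compare a run with the nondecreasing sequence whose counts round $Tp(A)$. Since $Mp(A)$ is a multiple of $\mathbf 1$,
$$\mathrm{Reg}\ge\tfrac18\|x-Tp(A)\|_2^2+\tfrac\gamma2\,\#\{\text{inversions}\}-3T-K^2.\tag{10}$$

Put $n=\lceil T^{1/4}\rceil$, $\varepsilon=n^{-3/2}$ and $r=\varepsilon T/(2K^2)=\Theta_K(T^{5/8})$. Let $A$ lie in the concentric cube of half the size, and let $A'=A+\varepsilon e_Ke_K^\top$. For large $T$, we have $A'\in\mathcal U$ and $Tp_1(A')-Tp_1(A)\ge2r$.

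Let $\tau$ be the time of the $n$-th pull of arm $K$, or $T$ if there is none. Let $X$ count the pulls of arm $1$ up to time $\tau$. The laws of the history up to $\tau$ under $A$ and $A'$ have divergence at most $\frac12\sum_{k<n}(k\varepsilon)^2\le1/6$. Pinsker's inequality gives
$$P_A\big(|X-Tp_1(A)|\ge r\big)+P_{A'}\big(|X-Tp_1(A')|\ge r\big)\ge\tfrac12.$$

We claim that each of these events forces $\mathrm{Reg}=\Omega(T^{5/4})$ on its own instance. Write $p$ for the vector of that instance. If $\|x-Tp\|_2\ge r/2$, the claim follows from (10).

Otherwise, for large $T$ we have $x_1-X>r/2\ge n$ and $x_2\ge T/(4K)$. So arm $1$ is pulled at least $n$ times after $\tau$. In particular $\tau<T$, and arm $K$ has been pulled $n$ times by time $\tau$. Each pull of arm $2$ before $\tau$ forms at least $n$ inversions with arm $1$. Each pull of arm $2$ after $\tau$ forms at least $n$ inversions with arm $K$. There are thus at least $nT/(4K)$ inversions, and (10) again proves the claim.

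It follows that $R_T(A)+R_T(A')=\Omega(T^{5/4})$ uniformly in $A$. Integrate over the smaller cube. ∎

*Proof of Theorem 3.1(b).* Proposition 3.5 gives the lower bound.

For the upper bound, let $\sigma_B$ be the lexicographically first sequence minimizing $\langle B,W(\sigma)\rangle$, and write $W_B=W(\sigma_B)$. Run $\mathrm{Probe}([K]^2,\varepsilon)$ with $\varepsilon=T^{-3/8}$, obtaining an estimate $A+D$, and commit to $\sigma_{A+D}$. By Lemma 2.4, $D$ is independent of $A$ and $\mathbb E\|D\|_F^2\le K^2\varepsilon^2$. Optimality gives
$$0\le\langle A,W_{A+D}\rangle-V(A)\le\langle D,W_A-W_{A+D}\rangle.\tag{11}$$

Fix $D=rU$ with $r>0$ and $\|U\|_F=1$. Inequality (11) holds for all matrices $A$ and $D$. So on each line parallel to $U$, the function $\chi(s)=\langle U,W_{B+sU}\rangle$ is nonincreasing. Its values lie in $[-\frac12,\frac12]$, and therefore
$$\int_{\mathbb R}r\,\big(\chi(s)-\chi(s+r)\big)\,ds\le r^2.$$
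Integrating over the lines that meet the cube shows that the right side of (11) has mean $O_K(\|D\|_F^2)$ over $A$. By Proposition 2.1,
$$\mathbb E_AR_T(A)=O_K\big(\varepsilon^2T^2+\Gamma(\varepsilon)T\big)=O_K(T^{5/4}).\qquad∎$$

## 4 Related Work

The model and its quadratic loss formula are due to Sato and Ito [17]. The benchmark is a form of policy regret [3].

The other closest work is that of Amichay and Mansour [1] on rising rested bandits with linear drift, which correspond to diagonal matrices. They prove a $\tilde\Theta(K^{3/5}T^{4/5})$ rate for bounded rewards. When rewards may grow to order $T$, their upper bound becomes $\tilde O(K^{3/5}T^{7/5})$. Thus the $n^{-3/2}$ accuracy of slope estimation, and the trade-off behind the exponent $7/5$, appear there. Our construction for few arms is in the same spirit as their lower bound. In their setting a single arm is always optimal. Theorem 2.2 handles mixtures and orderings, and shows that interactions between arms increase the exponent of $K$.

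Graph-triggered bandits [9] let a pull advance the reward curves of neighboring arms, under monotonicity assumptions. Bandits with latent linear dynamics admit sublinear regret against the best open-loop sequence when the dynamics are stable [5, 11]. In that setting the effect of a pull decays, whereas here it is permanent.

Several of our techniques have precedents. Median elimination [6] removes a logarithm from best-arm selection by sampling shrinking sets, and polynomial potentials remove one from the minimax bandit regret [4]. Choosing queries at random from a fractional solution is an idea from stochastic packing [13]. Algorithm 1 draws on these ideas for an arbitrary convex set of weights, with a batch cost proportional to the cube root of the batch size.

Hiding a spike in dense Gaussian noise is standard in lower bounds for adaptive sparse recovery [15]. Lemma 2.3 uses a bounded background with finite Fisher information, as is common with the van Trees inequality [10]. Proposition 3.3 follows the change-of-measure method of [8, 14].

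## 5 Discussions

### 5.1 Limitation: Computation and Knowledge of the Horizon

Our results concern regret and do not provide algorithms that run in time polynomial in $K$. Indefinite quadratic optimization is NP-hard even with known coefficients [16]. For fixed $K$, linear optimization over $\mathcal C$ is a shortest-path problem on count vectors and takes time polynomial in $T$. Both algorithms use the value of $T$.

### 5.2 Limitation: Scope of the Typical-Case Results

We have not determined the dependence on $K$ in Theorem 3.1, or the asymmetric average rate for $K=2$. The factor $\log^{1/3}T$ in the lower bounds is proved for Gaussian noise and may change for bounded noise. The dichotomy leaves out matrices of margin zero, including $A=0$.

### 5.3 Sublinear Regret

Sato and Ito report nearly flat regret on 39 of 100 random instances and nearly linear regret on the others. Up to scaling, their matrices are Gram matrices of three standard Gaussian vectors in $\mathbb R^3$. Here $I(A)=[3]$ means that the projection of the origin onto the plane of the three points lies inside their triangle.

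This probability can be computed. By the affine Blaschke–Petkantschin formula [18], the triangle within its plane is a standard planar Gaussian triangle, reweighted by its area. The unweighted mean area is $\sqrt3/2$. Splitting the triangle at the origin, the contribution of triangles that contain the origin is
$$3\cdot\frac12\cdot\frac\pi2\int_0^\pi\sin\theta\,\frac{\theta}{2\pi}\,\frac{d\theta}\pi=\frac38.$$
So our criterion gives bounded regret with probability $\sqrt3/4\approx0.43$. This agrees with their count, although their experiment used a different algorithm, which we have not analyzed.

## 6 Conclusion

We obtained the following results for influential bandits.

- The minimax regret for arbitrary matrices is $\Theta(\min\{T^2,K^2T+K^{4/5}T^{7/5}\})$, and symmetry does not reduce it (Theorem 2.2).
- On a uniformly random matrix with $K\ge3$, symmetry reduces the optimal regret from $\Theta_K(T^{5/4})$ to $\Theta_K(T\log^{1/3}T)$ (Theorem 3.1).
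- For almost every symmetric matrix, sublinear regret is attainable exactly when the optimal mixture uses every arm, and the regret can then be bounded (Proposition 3.3 and Theorem 3.4).

## A Proof of Lemma 3.2

In parts (a)–(c) we fix $0<r<g$, prove the statement with $r$ in place of $g$, and let $r\to g$. For $J\subseteq[K]$, adding $\pm r\sum_{j\in J}q_j$ to $f_B(q)$ on the simplex amounts to adding $\pm\frac r2(\mathbf 1_J\mathbf 1^\top+\mathbf 1\mathbf 1_J^\top)$ to $B$. This perturbation has max norm at most $r$, so it preserves the optimal support.

**(a)** The point $p$ lies in the relative interior of the face indexed by $I$. Hence $d^\top Bp=0$, which gives the equality.

Let $s=\operatorname{sign}(d)$. The quadratic form of $B-rss^\top$ also has a minimizer in the relative interior of that face. Its second derivative along $d$ is therefore nonnegative, which means $d^\top Bd\ge r\|d\|_1^2$.

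**(b)** If $|I|=1$, then $p_i=1$. Otherwise choose $j\in I\setminus\{i\}$, and put $d=e_j-e_i$ and $F(q)=f_B(q)+rq_i$.

A minimizer $q^*$ of $F$ on the simplex lies in the relative interior of the face. By (a), $F$ is convex on the affine hull of the face, so $q^*$ minimizes $F$ on that entire affine hull. Since $d^\top Bd\le8$, for every real $s$ we have
$$f_B(p)\le F(q^*)\le F(p+sd)\le f_B(p)+8s^2+r(p_i-s).$$
Taking $s=r/16$ gives $p_i\ge r/32$.

**(c)** The minimizers of $f_B(q)-r\sum_{j\notin I}q_j$ are supported on $I$. Its minimum is therefore $f_B(p)$.

**(d)** For each $J\subseteq[K]$, consider the set of symmetric $B$ for which $f_B$ has a minimizer with support $J$. This set is defined by a first-order formula over the reals. By the Tarski–Seidenberg theorem [7], membership in it is determined by the signs of finitely many nonzero polynomials. Let $P$ be the product of these polynomials over all $J$.

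On an open cube that avoids $\{P=0\}$, all these signs are constant. So the family of supports of minimizers is constant on the cube. The concave function $B\mapsto\min f_B$ is differentiable at some point of the cube. At that point the minimizer is unique, because each minimizer $p$ supplies the supergradient $pp^\top$. Hence the family consists of one support, and
$$g(A)\ge\min\big\{1,\ \operatorname{dist}_{\max}(A,\{P=0\})\big\}.$$

By Wongkew's tube bound [19], the points of a fixed bounded set that lie within distance $r\le1$ of the zero set of a fixed nonzero polynomial have volume $O(r)$. Since $P$ depends only on $K$, this proves (d). ∎
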